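# Aspiration Shaping: an Optimal and Unhackable Domain-Agnostic Intrinsic Motivation

Claude

*Autonomous unpublished manuscript*

## Abstract

Intrinsic motivation should make an agent explore, should work without being tailored to the domain, and should never make a bad policy look best. We determine how far these aims can be met for a certainty-equivalent Bayesian agent that runs each policy for $k$ episodes and optimizes to $b$ bits of precision. We prove that a pseudo-reward is unhackable in every MDP exactly when the expected shaped return is an increasing polynomial of the true value. Such pseudo-rewards are invisible to an agent that knows its environment, yet they can make an uncertain agent explore. One of them, computed from the rewards alone, gives $\tilde O(\sqrt T)$ regret over $T$ episodes for every prior on tabular MDPs, linear bandits and other classes of low eluder complexity. We then show that the best regret any domain-agnostic pseudo-reward can guarantee on simple domains is $\tilde\Theta\big(T/(\sqrt k\min\{k,b\}^{3/2})+\sqrt T+k\big)$. The lower bound covers every function of the history, hackable or not. The upper bound is attained by an unhackable one, built from Chebyshev polynomials.

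## 1 Introduction

Intrinsic motivation (IM) promises a single pseudo-reward that helps a reinforcement learning (RL) agent explore wherever it is placed. Each popular candidate fails somewhere. Prediction error (Pathak et al., 2017) is attracted to a noisy TV, and state novelty (Burda et al., 2019) to a TV with endless channels. It is natural to ask whether a better formula would escape such failures, and whether it could also be safe to optimize.

Lidayan et al. (2025) supply the language for this question. They treat pseudo-rewards as functions of the history in a Bayes-Adaptive MDP (BAMDP), and model ordinary RL algorithms as certainty-equivalent agents that overlook the value of information. They prove that shaping with a bounded monotone potential is eventually approximately unhackable. Their theory gives no guarantee that shaping improves exploration, and their potentials are designed by hand for each domain.

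We start from the observation that preserving the order of policies in every MDP is weaker than preserving it in every mixture of MDPs. Suppose a policy of value $J$ is run $k$ times with returns $G_1,\dots,G_k$, and the agent is paid $\prod_i(1+G_i)$. The expected payment is $(1+J)^k$. Noise earns nothing, and a better policy always earns more. Uncertainty about $J$ does earn something, because the function is convex. The agent's own beliefs therefore decide where it explores, and the pseudo-reward needs no model.

Our main result (Theorem 5.2) identifies the best regret that any domain-agnostic IM can guarantee on domains of logarithmic complexity. Up to logarithmic factors, it is
$$
\frac{T}{\sqrt k\,\min\{k,b\}^{3/2}}+\sqrt T+k .
$$
Thus every IM fails if policies are judged one episode at a time. For an exact optimizer, $\sqrt T$ regret first becomes possible at $k\approx T^{1/4}$. With polylogarithmically many bits, the best rate is $T^{2/3}$. In every regime an optimal IM can be chosen to use only episode returns and to preserve the ranking of policies in every MDP at all times. Immunity to reward hacking therefore costs at most logarithmic factors.

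## 2 Background

### 2.1 Episodic MDPs and Domains

An MDP $M$ has $H$ steps per episode, a fixed start state, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and finitely many states labelled by integers. Its kernels $M(r,s'\mid t,s,a)$ use finitely many rewards in $[0,1/H]$. Policies are deterministic functions of the step and state. We write $M(\pi)$ for the law of the trajectory $\tau$, $G\in[0,1]$ for its return, and $J_M(\pi)=\mathbb E[G]$. A bandit is the case $H=1$.

A *domain* is a prior $p$ on a class $\mathcal M$ of MDPs with common state, action and reward sets. The true MDP $M^*\sim p$ has optimal value $J^*$. The agent plays $T\ge2$ episodes in $B$ batches, using one policy $\pi_n$ for the $k_n$ episodes of batch $n$. Unless stated otherwise, all $k_n$ equal $k$. Its regret is
$$
\mathrm{Reg}=\mathbb E\sum_{n=1}^B k_n\big(J^*-J_{M^*}(\pi_n)\big).
$$

### 2.2 Intrinsic Motivation and Certainty-Equivalent Agents

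By an *IM* we mean any pseudo-reward that is a function of the history. It may depend on $\mathcal A$, $H$, the batch sizes, the agent's precision and a public random seed, but it is not given $p$. This includes counts, and the prediction errors, disagreement or learning progress of any models trained on the history.

Let $U_n$ be the sum of real rewards and pseudo-rewards in batch $n$. Given the earlier history $h$, it is a function of $k_n$ trajectories. Write $\|U_n\|$ for its largest absolute value and $u_h(M,\pi)$ for its mean when $\pi$ is run in $M$.

**Definition 2.1.** For $b\in\{1,2,\dots,\infty\}$, a *$b$-bit certainty-equivalent agent* always chooses $\pi_n$ so that
$$
\mathbb E_{p(M\mid h)}[u_h(M,\pi_n)]\ \ge\ \max_\pi\mathbb E_{p(M\mid h)}[u_h(M,\pi)]-2^{-b}\|U_n\| .
$$

This is a batched version of the certainty-equivalent algorithm of Lidayan et al. It updates its beliefs correctly but does not plan to learn. It is also what meta-RL aims at when each choice of policy is credited only with the shaped return of its own batch.

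### 2.3 The Complexity of a Domain

We use two measures of standard type. A class has *size at most $N$* if it can be split into $N$ measurable cells such that, for each cell $c$ and policy $\pi$,
$$
\sum_\tau\sup_{M\in c}M(\pi)(\tau)\le1+T^{-2}.
$$
A finite class has size at most $|\mathcal M|$. Throughout, $L=5\log(NT)+8$.

Let $\mathrm{Hel}^2(P,Q)=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. For a sequence of models $M_n\in\mathcal M$ and policies $\pi_n$, define the overestimate $e_n$ made by $M_n$ and the earlier evidence $I_n$ against it:
$$
e_n=\big(J_{M_n}(\pi_n)-J_{M^*}(\pi_n)\big)_+,\qquad I_n=\sum_{i<n}k_i\,\mathrm{Hel}^2\big(M_n(\pi_i),M^*(\pi_i)\big).
$$
For $d\ge1$, the class has *eluder coefficient at most $d$* if, for every $M^*\in\mathcal M$ and all such sequences with $\sum_n k_n\le T$,
$$
\sum_n\omega_n\le d,\qquad\text{where}\quad\omega_n=\frac{k_ne_n^2}{1+I_n+k_ne_n}.
$$

**Lemma 2.2.**

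(a) Let $Y$ be the set of triples $(t,s,a)$ at which members of $\mathcal M$ differ. Suppose $\sum_{x\in Y}\max_\pi\Pr_{M,\pi}(\text{visit }x)\le C$ for all $M\in\mathcal M$, where $C\ge1$. Then we may take $d=8HC\log(1+CT)$.

(b) For Bernoulli bandits with means $\langle x_a,\theta\rangle$, where $x_a$ and $\theta$ lie in the unit ball of $\mathbb R^r$, we may take $d=2r\log(1+4T)$ and $\log N=O(r\log T)$.

(c) For tabular MDPs, both $d$ and $\log N$ are at most $\log T$ times a polynomial in $H$ and the numbers of states, actions and reward values.

The proof is in Appendix D.

## 3 Unhackable Pseudo-Rewards Transform the Value

**Definition 3.1.** An IM is *unhackable* if, for every MDP $M$ and every history $h$ of complete batches that is possible in $M$, each maximizer of $u_h(M,\cdot)$ is optimal in $M$.

**Theorem 3.2.** *An IM is unhackable if and only if, for every $h$, there is a polynomial $g_h$ of degree at most $k$, strictly increasing on $[0,1]$, such that*
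$$
u_h(M,\pi)=g_h\big(J_M(\pi)\big)\quad\text{for all }M,\pi .
$$

*Proof sketch.* Two trajectory laws can be placed behind two actions of one MDP, which forces $u_h$ to order them by value. Comparison with a coin-flip environment then identifies $u_h$ with a polynomial. See Appendix A. ∎

Every polynomial of degree at most $k$ can be implemented. Write it in Bernstein form, $g(x)=\sum_i\beta_i\binom ki x^i(1-x)^{k-i}$, and set
$$
U^g=\sum_{S\subseteq\{1,\dots,k\}}\beta_{|S|}\prod_{i\in S}G_i\prod_{i\notin S}(1-G_i). \tag{1}
$$
Paying the pseudo-reward $U^g-\sum_iG_i$ at the end of the batch makes the shaped return $U^g$. Episodes are independent given $M$ and $\pi$, so $\mathbb E[U^g]=g(J_M(\pi))$. Also $\|U^g\|\le\max_i|\beta_i|$.

When $k=1$ the polynomial is affine, so an unhackable IM cannot change an exact agent's preferences at all. For larger $k$, its curvature can.

## 4 Exploring with Unhackable Pseudo-Rewards

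### 4.1 Compounding Rewards

The *compounding* IM adds $(W-1)r$ to each reward $r$, where $W$ is the product of $1+G_i$ over the completed episodes of the current batch. The shaped return is then $\prod_i(1+G_i)-1$.

For example, take an arm of known mean $1/2$ and a second arm that, with prior probability $0.1$, always pays $1$ and otherwise always pays $0$. Without shaping, the second arm is never tried. With compounding, the agent compares $1.5^k$ with $0.1\cdot2^k+0.9$ and explores once $k\ge8$. A slot machine known to pay with probability $0.1$ looks the same as the second arm on one pull, but it scores only $1.1^k$.

**Theorem 4.1.** *Compounding is unhackable. For every domain and all batch sizes, every certainty-equivalent agent with $b\ge1+\max_nk_n$ satisfies*
$$
\mathrm{Reg}\le2LB+3d\max_nk_n+5 .
$$
*In particular, $k_n=n$ gives $\mathrm{Reg}=O\big((L+d)\sqrt T\big)$.*

*Proof sketch.* The optimal policy's score is at least the contribution of models near the truth. The chosen policy matches this score, so it has high value in some model that fits the data. The eluder coefficient limits how often such a model can be wrong. See Appendix B.2. ∎

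With $k_n=n$ there is nothing to tune. On linear bandits, for instance, the regret is $O(r\sqrt T\log T)$, although the IM knows neither the features nor their dimension. Compounding also resists an agent that knows the MDP and changes policy within a batch, since every factor is positive and has conditional mean at most $1+J^*$.

### 4.2 Aspiration Shaping

Theorem 4.1 uses about $\sqrt T$ episodes per batch and as many bits. We reduce both by concentrating the curvature of $g$ just above the agent's past performance.

**Definition 4.2 (Aspiration shaping).** Fix an integer $j$ with $21\le j\le k/8$, and set
$$
\sigma=2\sqrt{j/k},\qquad \ell=k-2j-1,\qquad\kappa=j^2/\sigma=\tfrac12j^{3/2}\sqrt k .
$$
Let $m$ be the average return of all episodes before the current batch, with $m=0$ initially. The shaped return is $U^g$ from (1), where
$$
g(x)=1+\int_0^x \mathrm{Ch}_j\!\Big(1+\frac{2(v-m)}\sigma\Big)^2\ \Pr\big[\mathrm{Bin}(\ell,v)\ge\ell(m-\sigma/2)\big]\,dv
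$$
and $\mathrm{Ch}_j$ is the Chebyshev polynomial of the first kind of degree $j$.

The Chebyshev factor stays bounded just below $m$ and rises steeply above it. The binomial factor suppresses its growth far below $m$.

**Theorem 4.3.** *Aspiration shaping is unhackable. If $j\ge8L\log(eT)$, every certainty-equivalent agent with $b\ge j\log_2k+2$ satisfies*
$$
\mathrm{Reg}=O\Big(\frac{TL^2}{\kappa}+\frac{d\kappa}{L}+dk\Big).
$$

*Proof sketch.* The gap $J^*-m$ is the average regret so far, up to sampling error. If it is $O(L^2/\kappa)$, the agent has already done well enough. Otherwise $g$ is steep near $J^*$, so the agent either closes most of the gap or acts on an overestimate that is charged to $d$. See Appendix B.3. ∎

*Remark.* Both IMs can be written as the BAMDP potential-based shaping functions of Lidayan et al., with discount $1$. Let the potential equal the batch's total pseudo-reward at the end of a batch, and zero at all other times, including after the last batch. Each batch's shaped return changes only by a constant fixed in advance, so an exact certainty-equivalent agent explores as before. The lifetime sum is zero, so a Bayes-optimal algorithm is unaffected.

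## 5 No Intrinsic Motivation Does Better

### 5.1 Every Intrinsic Motivation Has a Noisy TV

The next result applies to all IMs, including hackable ones.

**Theorem 5.1.** *Fix $T,k,b$, an integer $D\ge1$ and any IM, and put $j=\min\{k,b\}$. There is a Bernoulli bandit domain with $5DT$ arms, at most $D$ of unknown mean, and at most $(D+1)(k+1)$ models, on which some $b$-bit certainty-equivalent agent has*
$$
\mathrm{Reg}\ \ge\ \frac{T}{4e^4}\sqrt{\frac jk}\ \min\Big\{1,\frac{\log^2(2D+1)}{4j^2}\Big\}.
$$
*For $b=\infty$, this agent is the exact maximizer that breaks ties by arm index.*

*Proof sketch.* We build an unknown arm that may have mean above $1/2$, although the first $j$ moments of its mean match those of a distribution on $[0,1/2]$. Whatever the IM offers for this arm, a suitable slot machine with known odds in the same position would score as well, to $b$ bits. We hide the arm among many such machines. See Appendix C. ∎

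For $D=1$, anyone who knows the prior faces only a two-armed problem. For larger $D$, the bound shows that a squared logarithm of the class size, as in Theorem 4.3, is unavoidable.

### 5.2 The Optimal Regret

Call a domain *simple* if its class has $N\le T^3$ and $d\le50\log T$. Let $\mathrm{Reg}^*(T,k,b)$ be the infimum over IMs of the worst regret over simple domains and $b$-bit certainty-equivalent agents.

**Theorem 5.2 (Optimal Intrinsic Motivation).** *There is a constant $c_0$ such that, for all $k$ dividing $T$ and all $b\ge c_0\log^3T$,*
$$
\mathrm{Reg}^*(T,k,b)=\tilde\Theta\Big(\frac{T}{\sqrt k\,\min\{k,b\}^{3/2}}+\sqrt T+k\Big),
$$
*where $\tilde\Theta$ hides powers of $\log T$. An unhackable IM that depends only on episode returns attains this rate.*

*Proof.* Theorem 5.1 with $D=1$ gives the first term of the lower bound. The standard two-armed, two-model priors force regret $\Omega(\sqrt T)$ on every algorithm (Lattimore and Szepesvári, 2020, Ch. 15). Not knowing which of two arms pays $1$ and which pays $0$ costs $k/2$ in the first batch. All these domains are simple by Lemma 2.2(a).

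For the upper bound, $L=O(\log T)$, and Theorem 4.3 admits every integer $j$ with
$$
8L\log(eT)\le j\le\min\{k/8,\ (b-2)/\log_2k\}.
$$
If there is none, then for large enough $c_0$ we must have $k=O(\log^2T)$. The trivial bound $T$, with no shaping, then suffices. Otherwise take the smallest admissible $j$ with $\kappa\ge\sqrt T$, or the largest admissible $j$ if none reaches this value. Then $\kappa=\tilde O(\sqrt T)$ and $\kappa=\tilde\Omega\big(\min\{\sqrt T,\sqrt k\min\{k,b\}^{3/2}\}\big)$, and Theorem 4.3 gives the claim. ∎

### 5.3 Pure Value of Information Cannot Be Signalled

Our IMs encourage policies that might be good. One might also want an IM to encourage actions that are certainly bad but informative. No IM does this reliably, even without noise.

**Proposition 5.3.** *For every $T$, $k$ and IM, there is a deterministic bandit domain in which regret at most $k$ is achievable, but an exact certainty-equivalent agent has regret at least $T/4$.*

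The proof is in Appendix C.3. Hence a structural quantity such as $d$ cannot be replaced in our upper bounds by the Bayes-optimal regret.

## 6 Related Work

**Optimality-Preserving Shaping.** Ng et al. (1999) introduced potential-based shaping. Forbes et al. (2024) and Lidayan et al. (2025) extend it to IM, and Mittal and Gupta (2026) use a telescoping argument to protect compression progress. These results limit the harm done by shaping, without regret bounds for exploration. Skalse et al. (2022) show that nontrivial unhackable Markov proxies are equivalent to the true reward on open policy sets. Our rewards also rank policies identically within each MDP, and act only through uncertainty over MDPs.

**Theory of Intrinsic Motivation.** Viteri et al. (2026) exhibit failures of several specific objectives. Elmoznino et al. (2026) use moment matching to show that rewards built from finitely many predictive likelihoods cannot identify information gain. Kandemir and Çelikok (2026) bound the regret of a greedy agent with a calibrated information-gain bonus. Bonuses computed from the agent's posterior have access to the prior, so our lower bounds do not apply to them. The same holds for the incentive payments of Frazier et al. (2014).

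**Optimism and Risk Seeking.** The idea that a convex utility over epistemic uncertainty produces exploration appears in O'Donoghue (2021) and Eriksson and Dimitrakakis (2020). Compounding induces a Bayesian form of reward-biased estimation (Kumar and Becker, 1982; Zhang, 2022; Z. Liu et al., 2023). Our analysis of it adapts that literature and the bracketing argument for optimistic likelihood methods (Q. Liu et al., 2023). The coefficient $d$ is a batched variant of those of Zhong et al. (2022) and Xie et al. (2023). Those works design the learner, whereas we may change only its reward.

**Objectives over Several Rollouts.** Nishimori et al. (2026) obtain exploration by maximizing the best of several retries under uncertainty. Davis and Recht (2025) observe that group-based policy gradient methods optimize monotone transformations of the success probability. Dubey et al. (2022) study aspiration-based rewards in simulation. Pairing Chebyshev constructions with moment-matching lower bounds is familiar from statistics (Wu and Yang, 2019). To our knowledge, Theorem 3.2, aspiration shaping and the optimal rate over all IMs are new.

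## 7 Discussion

For certainty-equivalent agents, exploration and immunity to reward hacking are compatible. A domain-agnostic IM is limited by the number of rollouts used to judge a policy and by the precision of the optimizer, and Theorem 5.2 gives the tradeoff between them.

The results concern incentives, and do not make posterior optimization computationally efficient. The upper bounds assume that the environment is drawn from the agent's prior. The lower bounds use large action sets and deterministic policies held fixed within a batch. Unlike compounding, aspiration shaping is not claimed to resist agents that change policy within a batch. Whether meta-trained agents come close enough to Definition 2.1 to benefit is an empirical question.

## Appendix A: Proof of Theorem 3.2

Sufficiency is immediate. For necessity, fix $h$ and write $u=u_h$. For fixed state and reward sets, $u(M,\pi)$ is a polynomial in the trajectory law, and so is continuous in the kernels.

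*Step 1: in every MDP, some optimal policy maximizes $u$.* Enlarge the state and reward sets to contain those in $h$, and mix each kernel with weight $\eta$ of the uniform kernel. Now $h$ is possible, so every maximizer of $u$ is optimal. There are finitely many policies, so one of them is a maximizer along a sequence $\eta\to0$. Both properties pass to the limit.

*Step 2: comparison.* Call $(M,\pi)$ and $(M',\pi')$ *separate* if their first actions differ and they visit disjoint states after the start. For separate pairs we claim
$$
J_M(\pi)>J_{M'}(\pi')\ \Longrightarrow\ u(M,\pi)\ge u(M',\pi'). \tag{2}
$$
By continuity, we may assume that the last reward in $M$ has positive mean from every state and action. Build an MDP that follows $M$ along the actions of $\pi$ in one branch, and $M'$ along those of $\pi'$ in another. Every other action pays zero and leads to a new absorbing state with zero reward. All optimal policies of this MDP have trajectory law $M(\pi)$, and some policy has law $M'(\pi')$. Step 1 gives (2).

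*Step 3: identification.* Define a reference family by an action and two state labels. The policy repeats the action. With probability $x$ it moves to the first label and earns $1/H$ at every step, and otherwise it moves to the second and earns nothing. The value is $x$ and the trajectory law is affine in $x$. Hence $u$ is a polynomial in $x$ of degree at most $k$.

For two separate families, (2) gives $g_1(x)\ge g_2(y)$ and $g_2(x)\ge g_1(y)$ whenever $x>y$. So their polynomials are equal and nondecreasing. Any two families are joined by a chain of separate ones, using fresh labels, so all share one polynomial $g$.

Any pair $(M,\pi)$ is separate from some reference family. By (2), $g(y)\le u(M,\pi)\le g(x)$ whenever $y<J_M(\pi)<x$. Thus $u=g(J)$ for values in $(0,1)$, and at the endpoints by continuity in the kernels.

If $g$ were constant, every policy would maximize $u$, including a suboptimal one in an MDP where $h$ is possible. A nonconstant nondecreasing polynomial is strictly increasing. ∎

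## Appendix B: Proofs of the Upper Bounds

Let $\pi^*$ be optimal in $M^*$, and put
$$
J^-=(J^*-T^{-2})_+,\qquad \Delta_n=J^--J_{M^*}(\pi_n),\qquad L_0=3\log(NT)+4.
$$
The realized regret is at most $1+\sum_nk_n\Delta_n$.

### B.1 The Chosen Policy Is Good in a Plausible Model

**Lemma B.1.** *Let each $g_n$ be positive, increasing and determined by the history before batch $n$. Suppose $\pi_n$ attains at least half the maximum posterior mean of $g_n(J_M(\pi))$. Then with probability at least $1-4/T$, there are models $M_n\in\mathcal M$ such that, for all $n$,*
$$
\log g_n\big(J_{M_n}(\pi_n)\big)\ge\log g_n(J^-)+2I_n-L_0. \tag{3}
$$

*Proof.* Let $\Lambda_n(M)$ be the likelihood ratio of $M$ to $M^*$ on the data before batch $n$. Let $I_n(M)$ be $I_n$ with $M$ in place of $M_n$, and let $c^*$ be the cell of $M^*$. We use three events.

(i) $p(c^*)\ge1/(NT)$. This fails with probability at most $1/T$.

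(ii) $\Lambda_n(M)\le(NT)^2e^{2-2I_n(M)}$ for all $n$ and $M$. To bound the failure probability, condition on $M^*$. For a cell $c$, put
$$
\bar M_c(\pi)(\tau)=\sup_{M\in c}M(\pi)(\tau),\qquad\rho_c(\pi)=\sum_\tau\sqrt{\bar M_c(\pi)(\tau)\,M^*(\pi)(\tau)}.
$$
The product over episodes of $\sqrt{\bar M_c(\pi)(\tau)/M^*(\pi)(\tau)}\,/\rho_c(\pi)$, with $0/0=0$, is a nonnegative supermartingale. By Ville's inequality, all $N$ products stay below $NT$ except with probability $1/T$. For $M\in c$, the inequality $\sqrt{\bar M_c}\le\sqrt M+\sqrt{\bar M_c-M}$ and Cauchy–Schwarz give
$$
\rho_c(\pi)\le1-\mathrm{Hel}^2(M(\pi),M^*(\pi))+1/T.
$$
Multiplying over at most $T$ episodes gives $\sqrt{\Lambda_n(M)}\le NTe^{1-I_n(M)}$.

(iii) $\int_{c^*}\Lambda_n\,dp\ge p(c^*)/2$ for all $n$. Let $P$ be the law of the run in $M^*$, and $Q$ its law when the MDP is drawn from $p(\cdot\mid c^*)$. Two models in one cell are within $T^{-2}$ in total variation per episode, so $\mathrm{TV}(P,Q)\le1/T$. Let $E$ be the event that (iii) fails. Splitting $E$ by the first failing $n$ gives $Q(E)\le P(E)/2$. Hence $P(E)\le2/T$.

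Every $M\in c^*$ has $J_M(\pi^*)\ge J^-$. The posterior is proportional to $\Lambda_n\,dp$, so on these events
$$
\int\Lambda_n\,g_n(J_M(\pi_n))\,dp\ \ge\ \frac12\int\Lambda_n\,g_n(J_M(\pi^*))\,dp\ \ge\ \frac{g_n(J^-)}{4NT}.
$$
Some $M_n$ makes the left integrand at least this large. Applying (ii) to it gives (3), since $2+\log4<4$. ∎

The hypothesis holds whenever the expected shaped return is $g_n(J)$ plus a constant, $g_n\ge1$, and $2^{-b}\|U_n\|\le1/2$.

### B.2 Proof of Theorem 4.1

Here $g_n(x)=(1+x)^{k_n}$ is strictly increasing, so the IM is unhackable. Since $\|U_n\|\le2^{k_n}$, Lemma B.1 applies. The slope of $\log(1+x)$ lies in $[1/2,1]$. So whenever $\Delta_n>0$, (3) gives
$$
\tfrac12k_n\Delta_n\le L_0+k_ne_n-2I_n .
$$
If $k_ne_n>2(1+I_n)$, then $\omega_n\ge\frac23e_n$. In either case, $k_ne_n\le2(1+I_n)+\frac32k_n\omega_n$. Therefore
$$
k_n\Delta_n\le2L_0+4+3k_n\omega_n\le2L+3k_n\omega_n.
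$$
Sum over $n$, adding $1$ for the difference between $J^*$ and $J^-$, and $4$ for the failure event. ∎

### B.3 Proof of Theorem 4.3

Define $\chi(u)=4j\,\mathrm{arsinh}\sqrt{u_+/\sigma}$. This function is nondecreasing, is concave on $[0,\infty)$, and satisfies
$$
\chi'(u)=\frac{2j}{\sqrt{u(u+\sigma)}}\quad(u>0),\qquad\chi(u+z)-\chi(u)\le\chi(z)\le4\sqrt{\kappa z}\quad(z\ge0). \tag{4}
$$

**Lemma B.2.** *The function $g$ of Definition 4.2 is a strictly increasing polynomial of degree at most $k$, with $g\ge1$ and $\|U^g\|\le2k^j$. For $x\in[0,1]$,*
$$
2e^{-4}T^{-2}e^{\chi(x-m)}\le g(x)\le2e^{\chi(x-m)}. \tag{5}
$$

*Proof.* Write $g'=A\psi$, where $A$ is the squared Chebyshev factor and $\psi$ is the binomial tail. This is a nonzero polynomial of degree at most $2j+\ell=k-1$, nonnegative on $[0,1]$. That proves the claims about degree, monotonicity and $g\ge1$. Note that $\sigma\le1$, and that $\ell\ge k/2$ gives $\ell\sigma^2\ge2j$.

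We bound $g'(v)$ in three ranges.

- For $v\in[m-\sigma,m]$, both factors are at most $1$.
- For $v=m-\sigma(1+t)$ with $t>0$, we have $A(v)=\mathrm{Ch}_j(1+2t)^2\le e^{4j\sqrt t}$. Hoeffding's inequality gives $\psi(v)\le e^{-4j(t+1/2)^2}$. Since $(t+\frac12)^2\ge t+\frac14\ge\sqrt t$, again $g'(v)\le1$.
- For $v\ge m$, we have $A(v)=\cosh^2(\chi(v-m)/2)$, and Hoeffding gives $\psi(v)\ge1-e^{-j}\ge\frac12$. So $\frac18e^{\chi(v-m)}\le g'(v)\le e^{\chi(v-m)}$.

Integration gives the upper bound in (5). If $x-m\ge1/\kappa$, integrating over $[x-1/\kappa,x]$ and using (4) gives $g(x)\ge e^{\chi(x-m)-4}/(8\kappa)$. Otherwise $\chi(x-m)\le4$, and the same bound follows from $g\ge1$. Since $16\kappa\le k^2\le T^2$, this proves (5).

For the norm, let $|\cdot|_1$ denote the sum of the absolute values of a polynomial's monomial coefficients. The argument of $\mathrm{Ch}_j$ has $|\cdot|_1\le4/\sigma$. The recurrence $\mathrm{Ch}_{i+1}(y)=2y\,\mathrm{Ch}_i(y)-\mathrm{Ch}_{i-1}(y)$ then gives $|A|_1\le(9/\sigma)^{2j}\le k^j$, using $j\ge21$.

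Take $k-1$ independent coins of bias $v$. Estimate each monomial of $A$ by a product of some of the first $2j$ coins, and estimate $\psi$ by an indicator on the other $\ell$. This expresses $g'(v)$ as the mean of a statistic bounded by $k^j$. Conditioning on the number of heads shows that the Bernstein coefficients of $g'$ in degree $k-1$ are bounded by $k^j$. These coefficients equal $k(\beta_{i+1}-\beta_i)$, and $\beta_0=1$. Hence $|\beta_i|\le1+k^j$. ∎

*Proof of Theorem 4.3.* Lemma B.2 gives unhackability and shows that Lemma B.1 applies. Let $m_n$ be the value of $m$ in batch $n$, and put
$$
u_n=J^--m_n,\qquad y_n=J_{M_n}(\pi_n)-m_n,\qquad \varepsilon=L^2/\kappa.
$$
By (3) and (5),
$$
\chi(y_n)\ge\chi(u_n)+2I_n-L. \tag{6}
$$

*One batch.* Suppose $u_n\ge4\varepsilon$, and set
$$
\delta_n=\frac Lj\sqrt{u_n(u_n+\sigma)}\ \le\ \frac Lju_n+\sqrt{\varepsilon u_n}\ \le\ u_n .
$$
We claim that
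$$
k\Delta_n\le2k\delta_n+2\omega_n(k+8\kappa/L). \tag{7}
$$
We may assume $\Delta_n>2\delta_n$. Concavity and (4) give $\chi(u_n)-\chi(u_n-\delta_n)\ge2L$. So (6) implies
$$
\chi(y_n)\ge\chi(u_n-\delta_n)+L+2I_n .
$$
In particular $y_n>u_n-\delta_n$, and hence $e_n=y_n-(u_n-\Delta_n)>\Delta_n/2$. Also, by (4),
$$
4\sqrt{\kappa e_n}\ \ge\ \chi(y_n)-\chi(u_n-\Delta_n)\ \ge\ L+2I_n.
$$
This gives both $1+I_n\le2\sqrt{\kappa e_n}$ and $\sqrt{e_n}\ge L/(4\sqrt\kappa)$. Therefore
$$
ke_n=\omega_n\Big(k+\frac{1+I_n}{e_n}\Big)\le\omega_n(k+8\kappa/L),
$$
which proves (7).

*All batches.* Let $R_n$ be the realized regret $k\sum_{i\le n}(J^*-J_{M^*}(\pi_i))$, and put $R=R_B$ and $Z=1+\sqrt{T\log T}$. By the maximal Azuma–Hoeffding inequality applied to the episode returns, except with probability $2/T^2$,
$$
\big|(n-1)k\,u_n-R_{n-1}\big|\le Z\quad\text{for all }n. \tag{8}
$$
Let $n_0$ be the last batch with $u_n<4\varepsilon$, or $n_0=1$ if there is none. By (8), $R_{n_0}\le4\varepsilon T+Z+k$. For $n>n_0$, inequality (7) applies and $u_n\le(R+Z)/((n-1)k)$. Using $j\ge8L\log(eT)$,
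$$
\sum_{n>n_0}2k\delta_n\le\frac{2L\log(eT)}{j}(R+Z)+4\sqrt{\varepsilon T(R+Z)}\le\frac{R+Z}2+16\varepsilon T .
$$
Summing (7) and rearranging gives
$$
R\le40\varepsilon T+3Z+2k+2+4d(k+8\kappa/L).
$$
The failure events add at most $5$ in expectation. Finally, $\sqrt{T\log T}\le\sqrt{dLT}$, which is the geometric mean of $TL^2/\kappa$ and $d\kappa/L$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Hiding Arms Among Known Ones

An *outcome* of a pull is its reward and next state.

**Lemma C.1.** *Consider a bandit domain with $D$ designated arms, called hidden, and a finite set $X$ of outcome laws. Suppose that after every history avoiding the hidden arms, for every hidden arm and every function $U$ of $k$ outcomes,*
$$
\mathbb E[U\mid\text{history, pull this arm $k$ times}]\le\max_{x\in X}\mathbb E_{x^{\otimes k}}[U]+2^{-b}\|U\|. \tag{9}
$$
*Let $K\ge D+2D|X|B$. For every IM, the hidden arms can be placed among $K$ slots, and the other slots filled with arms having known laws in $X$, so that some $b$-bit agent ever pulls a hidden arm with probability at most $1/2$. Any other arms of the domain are left unchanged.*

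*Proof.* The agent subtracts $2^{-b}\|U_n\|$ from the posterior score of each hidden arm and then maximizes, breaking ties by index. This is a $b$-bit agent.

Place the hidden arms in uniformly random distinct slots. Give every slot an independent uniform type from $X$, which is its law unless it holds a hidden arm. The placement and types define a domain, so the agent knows them.

Fix one hidden arm, and let $a$ be its slot. Define an auxiliary run with the same IM, in which the other hidden arms are unavailable and slot $a$ holds a known arm of its assigned type. The auxiliary agent maximizes exactly, with the same tie-breaking. Couple the two runs by using the same model, the same seed and the same outcomes for all arms they have in common.

Let $E$ be the event that $a$ is the first hidden slot pulled in the real run, say in batch $n$. Let $x$ attain the maximum in (9) for the shaped return offered to slot $a$ in that batch. The real run does not use the type of $a$. So, conditionally on that run, the type equals $x$ with probability $1/|X|$.

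When it does, the auxiliary run pulls $a$ by batch $n$. Indeed, if it has not done so earlier, the two histories agree up to that batch. By (9), the auxiliary score of $a$ is at least its adjusted score in the real run, and all other available scores are unchanged. Thus
$$
\Pr(E)\le|X|\Pr(\text{the auxiliary run pulls }a).
$$
Given the slots of the other hidden arms, $a$ is uniform on $K-D+1$ slots and is independent of the auxiliary run. That run pulls at most $B$ slots, so $\Pr(E)\le|X|B/(K-D+1)$. Summing over the hidden arms gives at most $1/2$. Some fixed placement and types do at least as well as this average. ∎

### C.2 Proof of Theorem 5.1

Put
$$
w=e^{-4}\sqrt{j/k},\qquad\varepsilon=w\min\Big\{1,\frac{\log^2(2D+1)}{4j^2}\Big\},\qquad x_i=\frac12-\frac w2\Big(1-\cos\frac{i\pi}j\Big)
$$
for $i=0,\dots,j$. Let $X$ consist of the Bernoulli laws with means $x_i$.

*The prior.* Let $\lambda_i$ be the Lagrange weights for which $Q(\frac12+\varepsilon)=\sum_i\lambda_iQ(x_i)$ for all polynomials $Q$ of degree at most $j$. They sum to $1$, and $\lambda_i$ has sign $(-1)^i$. The polynomial $\mathrm{Ch}_j(1+2(x-\frac12)/w)$ equals $(-1)^i$ at $x_i$, so
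$$
\sum_i|\lambda_i|=\mathrm{Ch}_j(1+2\varepsilon/w)\le e^{2j\sqrt{\varepsilon/w}}\le2D+1 .
$$
The negative weights therefore have total magnitude at most $D$. Choose a probability vector $\nu$ with $\lambda_i+D\nu_i\ge0$ for all $i$.

Draw $\theta$ uniformly from $\{0,\dots,D\}$ and, independently, $i\sim\nu$. If $\theta\ne0$, hidden arm $\theta$ has mean $\frac12+\varepsilon$. All remaining hidden arms have mean $x_i$. There are at most $(D+1)(j+1)$ models. For every $Q$ of degree at most $j$, the mean $\mu$ of each hidden arm satisfies
$$
\mathbb E[Q(\mu)]=\sum_i\frac{\lambda_i+D\nu_i}{D+1}Q(x_i)\le\max_iQ(x_i). \tag{10}
$$

*Condition (9).* Let $P(x)$ be the mean of $U$ on $k$ coins of bias $x$. If $j=k$, then (10) applies to $P$ directly. Otherwise $j=b$. For complex $z$,
$$
|P(\tfrac12+z)|\le\|U\|\big(|\tfrac12+z|+|\tfrac12-z|\big)^k\le\|U\|(1+4|z|^2)^{k/2}\le\|U\|e^{2k|z|^2}.
$$
Apply Cauchy's estimate on the circle $|z|=\sqrt{j/k}$. It shows that on $[\frac12-w,\frac12+w]$, the polynomial $P$ differs from its degree-$j$ Taylor polynomial at $\frac12$ by at most
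$$
\|U\|e^{2j}\sum_{r>j}e^{-4r}\le\tfrac12\,2^{-b}\|U\|.
$$
Applying (10) to the Taylor polynomial gives (9).

*Regret.* Since $|X|B\le2T$, Lemma C.1 applies with $K=5DT$. With probability at least $1/2$, the agent pulls only known arms, all of mean at most $1/2$. This event is independent of $\theta$, and $\Pr(\theta\ne0)\ge1/2$. Hence $\mathrm{Reg}\ge\varepsilon T/4$. ∎

### C.3 Proof of Proposition 5.3

Take $4B$ ordinary arms, all leading to the same next state. A uniformly random one, $\theta$, pays $1$, and the others pay $0$. Add one hidden arm that pays $0$ and shows $\theta$ as its next state. Pulling it first gives regret $k$.

Let $X$ contain, for each possible value of $\theta$, the deterministic outcome that pays $0$ and shows that value. The law of $k$ pulls of the hidden arm is always a mixture of the laws $x^{\otimes k}$. So (9) holds with $b=\infty$, and Lemma C.1 gives a domain in which an exact agent pulls this arm with probability at most $1/2$.

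Until it pulls either the hidden arm or arm $\theta$, the agent follows a sequence of at most $B$ arms that does not depend on $\theta$. It therefore finds $\theta$ unaided with probability at most $1/4$. With probability at least $1/4$ it earns nothing, so $\mathrm{Reg}\ge T/4$. ∎

## Appendix D: Proof of Lemma 2.2

**(a)** We adapt the coverage argument of Xie et al. (2023). Let $o^\pi(x)$ be the probability of visiting triple $x$ in $M^*$, and write $o_n=o^{\pi_n}$. Let $f_n(x)$ be the total variation distance between the kernels of $M_n$ and $M^*$ at $x$. All sums over $x$ run over the reachable triples in $Y$. Coupling the two MDPs gives $e_n\le E_n:=\sum_xo_n(x)f_n(x)$.

For two joint laws of a pair $(V,W)$, the triangle inequality and data processing give
$$
\mathrm{Hel}(P_VP_{W|V},\,P_VQ_{W|V})\le2\,\mathrm{Hel}(P,Q).
$$
Apply this at each of the $H$ steps, with $V$ the state and action and $W$ the outcome. Using $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$, we obtain
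$$
\sum_xo_i(x)f_n(x)^2\le8H\,\mathrm{Hel}^2\big(M_n(\pi_i),M^*(\pi_i)\big).
$$
Put $a_1(x)=\max_\pi o^\pi(x)/C$ and $a_{n+1}=a_n+k_no_n$. Then $\sum_xa_{n+1}f_n^2\le1+8HI_n+k_nE_n$. Since $\omega_n$ increases with $e_n$, Cauchy–Schwarz gives
$$
\omega_n\le\frac{k_nE_n^2}{1+I_n+k_nE_n}\le8H\sum_x\frac{k_no_n^2}{a_{n+1}}\le8HC\sum_xa_1\log\frac{a_{n+1}}{a_n}.
$$
Sum over $n$, using $a_{B+1}\le(1+CT)a_1$ and $\sum_xa_1\le1$.

**(b)** This is the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let $x_n$ be the feature of arm $\pi_n$, let $v=\theta_n-\theta^*$, and put $V_n=\frac14\mathrm{Id}+\sum_{i<n}k_ix_ix_i^\top$. When $e_n>0$, we have $v^\top V_{n+1}v\le1+2I_n+k_ne_n$. By Cauchy–Schwarz,
$$
\omega_n\le2k_nx_n^\top V_{n+1}^{-1}x_n=2\Big(1-\frac{\det V_n}{\det V_{n+1}}\Big)\le2\log\frac{\det V_{n+1}}{\det V_n}.
$$
These terms sum to at most $2r\log(1+4T)$. Cells of diameter $T^{-2}$ in $\theta$ give the bound on $N$.

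**(c)** Let $\mathcal S$ and $\mathcal R$ be the state and reward sets. Part (a) applies with $C=H|\mathcal S||\mathcal A|$. Form cells by rounding every kernel entry to a grid of width $\xi=1/(2H|\mathcal S||\mathcal R|T^2)$. The suprema of the trajectory probabilities over a cell then sum to at most $(1+|\mathcal S||\mathcal R|\xi)^H\le1+T^{-2}$. Hence $\log N=O\big(H|\mathcal S|^2|\mathcal A||\mathcal R|\log(1/\xi)\big)$. ∎
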